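# Learning DNF formulas with depth-three hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that polynomial-size DNF formulas can be learned under the uniform distribution, with membership queries and in polynomial time, by an algorithm whose hypothesis is a depth-three AND/OR formula. Jackson's algorithm and its successors threshold sums of parities, and for constant-depth hypotheses only quasipolynomial time was known. Our algorithm uses neither Fourier analysis nor boosting. Its hypothesis accepts *every* input that satisfies a short term of the target. Given subcube conditional samples, it works under every locally smooth distribution.

A robust version converts any sufficiently accurate hypothesis for a DNF into a depth-three formula. Combining it with a new search for heavy Fourier coefficients, we learn polynomial-size DNFs under the uniform distribution in polynomial time from queries that stay within distance $O(\log^{1+\delta} n)$ of random examples, for any constant $\delta>0$.

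## 1 Introduction

Valiant proposed learning DNF formulas because they are a natural way to write down knowledge [Val84]. One would like the learner's output to be written in a similar language. Without assumptions on the distribution, DNFs cannot be learned by DNFs in polynomial time unless $\mathsf{NP}=\mathsf{RP}$, even with membership queries [Fel09]. Under the uniform distribution there are two kinds of algorithms.

**Fast algorithms.** Jackson's Harmonic Sieve learns $s$-term DNFs to error $\varepsilon$ with membership queries in time $\mathrm{poly}(n,s,1/\varepsilon)$ [Jac97]. It has been adapted to quantum examples [BJ99], random walks [BMOS05] and smoothed product distributions [KST09, Fel12]. These algorithms find large Fourier coefficients and threshold weighted sums of the corresponding parities. Such hypotheses use gates, like majority, that small constant-depth AND/OR circuits cannot simulate in general.

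**Simple hypotheses.** Verbeurgt's algorithm outputs a DNF, but it enumerates all short terms and takes time $n^{O(\log(s/\varepsilon))}$ [Ver90]. The recent algorithm of Alman, Nadimpalli, Patel and Servedio also outputs a DNF. It handles arbitrary distributions when all terms have the same width, again in quasipolynomial time [ANPS25].

### 1.1 This work

To our knowledge, polynomial time had not been achieved with AND/OR hypotheses of any constant depth. This leaves the following relaxation of the proper learning problem.

> *Can DNF formulas be learned in polynomial time by constant-depth formulas?*

We show that they can, with depth just one more than that of the target.

## 2 Our results

Our main theorem applies to the following distributions, studied by Awasthi, Feldman and Kanade [AFK13].

**Definition 1 (Local smoothness).** A distribution $\mathcal D$ over $\{\pm1\}^n$ is *$\alpha$-smooth* if $\mathcal D(x)\le\alpha\mathcal D(x')$ whenever $x$ and $x'$ differ in one coordinate.

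The uniform distribution is $1$-smooth. Other examples with constant $\alpha$ are product distributions with biases bounded away from $\pm1$, Ising models with bounded degree, couplings and fields, and arbitrary mixtures of these. A *subcube conditional sample* is a draw from $\mathcal D$ conditioned on a subcube chosen by the learner [CRS15, BC18]. Under a product distribution it is obtained by overwriting coordinates of an ordinary sample.

### 2.1 First main result: Depth-three hypotheses in polynomial time

**Theorem 1** (see Theorem 4 for a more general version)**.** *Under the uniform distribution, $s$-term DNFs can be learned to error $\varepsilon$ with membership queries in time $\mathrm{poly}(n,s,1/\varepsilon)$. The hypothesis is an OR of unate CNFs, of total size $\mathrm{poly}(s/\varepsilon)$, with clauses of width $O(\log(s/\varepsilon))$.*

*For every constant $\alpha$, the same holds under any unknown $\alpha$-smooth distribution if the learner also has subcube conditional samples.*

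Unless stated otherwise, algorithms succeed with probability at least $2/3$.

**One-sided error.** If the target has width $w$, the algorithm can be run in time $\mathrm{poly}(n,2^w/\varepsilon)$ so that its hypothesis has no false negatives anywhere on the cube. By complementation, it learns a $w$-CNF with a hypothesis all of whose satisfying assignments satisfy the target. Valiant obtained this guarantee in time $n^{O(w)}$, without queries and under any distribution [Val84].

**Converting other learners.** Under the uniform distribution, the algorithm tolerates an oracle that is wrong on a small, adversarially chosen set.

**Theorem 2 (Conversion to depth three).** *There is an absolute constant $C$ with the following property. Suppose that $g$ is $(\varepsilon/s)^C$-close to an $s$-term DNF $f$ under the uniform distribution. Given query access to $g$ alone, one can find in time $\mathrm{poly}(n,s,1/\varepsilon)$ a formula as in Theorem 1 that is $\varepsilon$-close to $f$.*

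Taking $g$ to be the hypothesis of [BMOS05] or [BJ99] gives depth-three learners from random walks and from quantum examples.

**Proof overview of Theorem 1.** Guess a random set $\rho$ of literals, of constant density. It contains a given term $T$ of width $w$ with probability $2^{-O(w)}$. We never try to locate $T$ inside $\rho$. Instead we learn a CNF over the literals of $\rho$ that is implied by $T$.

Every negative point $y$ supplies such a clause: the OR of the literals of $\rho$ that $y$ violates. For a random negative example $z$, this clause is far too long to generalize. We therefore replace $z$ by another negative point that violates only logarithmically many of the same literals, and no others in $\rho$.

To build this point, we fix the literals of $\rho$ that $z$ satisfies and set the remaining coordinates one at a time, tracking the conditional probability of a negative label. We follow $\rho$ unless doing so is costly. On coordinates outside $\rho$, we choose the better value. These free choices pay for the forced ones.

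Finally, we delete a random half of $\rho$. After this, the short clauses have only polynomially many minimal members in expectation. Polynomially many examples then give a CNF that rejects almost all negative points. The hypothesis is the OR of these CNFs over many guesses.

### 2.2 Second main result: Polynomial time from local queries

A membership query is *$r$-local* if it lies within Hamming distance $r$ of a random example. Awasthi, Feldman and Kanade learn polynomial-size DNFs under the uniform distribution with $O(\log n)$-local queries in time $n^{O(\log\log n)}$. They leave open whether polynomial time is possible [AFK13].

**Theorem 3.** *For every $\delta\in(0,1]$, $s$-term DNFs can be learned to error $\varepsilon$ under the uniform distribution with $O(\log^{1+\delta}(s/\varepsilon))$-local queries in time $\mathrm{poly}(n)\cdot(s/\varepsilon)^{O(1/\delta)}$. The hypothesis is a formula as in Theorem 1.*

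We know of no earlier polynomial-time algorithm with polylogarithmic locality. Theorem 3 does not fully answer the question of [AFK13], since our radius exceeds theirs by a factor of $\log^\delta n$.

### 2.3 Other related work

**The monotone theory.** Bshouty learns decision trees by ANDs of unate DNFs, moving examples toward reference points [Bsh95]. Our hypotheses have the dual form, and our use of $\rho$ is in the same spirit. His running time depends on both the DNF size and the CNF size of the target. Ours does not depend on the CNF size, which can be exponential.

**Techniques.** Lemma 1 is the minimal fragment argument of Park and Pham [PP24]. Steering a conditional probability greedily, bit by bit, is familiar from work on weak random sources and tampering [SV86, ACM+14]. Lemma 4 is a relative of the satisfiability coding lemma [PPZ99]. The search in Section 8 builds on those of [KM93, AFK13].

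**Other extensions of DNF learning.** Kalai, Kanade and Mansour learn DNFs reliably, that is, with a small false positive rate, by a reduction to agnostic learning [KKM12]. The recent preprint [Pre27] studies agnostic learning of DNFs with queries. Low-degree learning has been extended to classes of Gibbs distributions [CGMV26].

## 3 Discussion and future work

Our algorithm is not proper, and we do not address hypotheses of depth two. We also make no attempt to optimize the polynomials.

Two questions about access remain. The first is whether radius $O(\log n)$ suffices in Theorem 3. The second is whether conditional samples can be dropped from the second half of Theorem 1. Section 5 holds for every distribution, so for the second question it would be enough to implement Definition 2 with membership queries alone.

## 4 Preliminaries

**Notation.** Functions map $\{\pm1\}^n$ to $\{0,1\}$, and error parameters lie in $(0,1/2)$. We identify a restriction $\rho\in\{1,-1,*\}^n$ with the set of literals that it makes true. Terms and clauses are also sets of literals. An empty OR is $0$ and an empty AND is $1$. A CNF is *unate* if no variable occurs in it with both signs. A term $T$ is an *implicant* of $g$ if $T\le g$ pointwise.

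We write $V_\rho(x)$ for the set of literals of $\rho$ that $x$ violates. Under the distribution $\mathcal R_p$, the coordinates of $\rho$ are independent and equal $1,-1,*$ with probabilities $p,p,1-2p$.

**Fact 1.** *Let $\mathcal D$ be $\alpha$-smooth and $c=1/(1+\alpha)$. Conditioned on any subcube, each free coordinate takes each value with probability at least $c$. Hence a term of width $w$ has probability at most $(1-c)^w$.*

This follows by pairing the points of the subcube along the free coordinate.

The next two published results are used only in Section 8. In both, $f$ is an $s$-term DNF, $F=2f-1$, and $\widehat F(S)=\mathbb E[F(x)\prod_{i\in S}x_i]$ for uniform $x$.

**Fact 2** ([LMN93, Man95])**.** *For every $\theta\in(0,1/2)$ there is $K=O(\log^2(s/\theta))$ such that $\sum_{|S|>K}\widehat F(S)^2\le\theta/4$.*

**Fact 3** ([KST09, Fel12])**.** *There are an absolute constant $C_0\ge1$ and a randomized algorithm with the following guarantee. The input is $s$, $\beta$ and a list of pairs $(S,c_S)$. Set $c_S=0$ for unlisted $S$, and suppose that*
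$$|c_S-\widehat F(S)|\le(\beta/s)^{C_0}\quad\text{for all }|S|\le C_0\log(s/\beta).$$
*Then with probability at least $0.99$ the algorithm outputs a circuit that is $\beta$-close to $f$ under the uniform distribution. Its running time is polynomial in $n$, $s/\beta$ and the length of the list.*

## 5 Our covering lemma

In this section, $\mathcal D$ is any distribution and $g$ is any function. We assume access to the following primitive, which we implement in Section 6.

**Definition 2 (Clause finder).** A *$(t,\gamma)$-clause finder* for $(g,\mathcal D,p)$ is a randomized algorithm that takes a point $z$ and a restriction $\rho$. It returns either $\bot$ or a *witness* $y$ satisfying
$$g(y)=0,\qquad V_\rho(y)\subseteq V_\rho(z),\qquad |V_\rho(y)|\le t.$$
For independent $z\sim\mathcal D$ and $\rho\sim\mathcal R_p$, we require that
$$\Pr[g(z)=0\text{ and the output is }\bot]\le\gamma.$$

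> **BuildFormula$(R)$**
>
> Let $m=\lceil 2^t/\gamma\rceil$. Perform $R$ independent rounds of the following.
>
> 1. Draw $\rho\sim\mathcal R_p$ and $z^1,\dots,z^m\sim\mathcal D$.
> 2. Run the clause finder on each $(z^j,\rho)$, with independent randomness.
> 3. Draw a uniformly random subset $A$ of the literals of $\rho$.
> 4. Form the CNF $\Phi$ that has the clause $V_\rho(y)\cap A$ for each witness $y$ of this round.
>
> Return the OR of the $R$ CNFs, denoted $h$.

Each CNF is unate, because all its literals belong to a single restriction.

### 5.1 Correctness

**Lemma 1 (Few minimal clauses).** *Let $\mathcal F$ be a family of subsets of a finite set $X$, each of size at most $t$. For $A\subseteq X$, let $\mathcal M(A)$ consist of the inclusion-minimal members of $\{Q\cap A:Q\in\mathcal F\}$. For uniformly random $A$,*
$$\mathbb E\,|\mathcal M(A)|\le2^t.$$

*Proof.* Order $\mathcal F$ arbitrarily. We count the pairs $(A,M)$ with $M\in\mathcal M(A)$. Put $B=A\setminus M$, so that $(B,M)$ determines the pair.

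Since $M=Q\cap A$ for some $Q\in\mathcal F$, some member of $\mathcal F$ is disjoint from $B$. Let $Q_B$ be the first one. Then $Q_B\cap A\subseteq M$, and minimality forces equality. In particular $M\subseteq Q_B$. Each $B$ therefore arises from at most $2^t$ pairs, and there are at most $2^{|X|}2^t$ pairs in all. ∎

**Lemma 2 (Covering lemma).** *The output $h$ of BuildFormula$(R)$ has the following properties.*

1. $\mathbb E_h\big[\Pr_{x\sim\mathcal D}[h(x)=1,\ g(x)=0]\big]\le2R\gamma$.
2. *Fix a term $T$ of width at most $w$. With probability at least $1-\exp(-R(p/2)^w)$, either $T\le h$ or some witness satisfies $T$.*

*Proof.* For the first part, consider one round. Draw a test point $z^{m+1}\sim\mathcal D$ and, for the analysis only, run the finder on $(z^{m+1},\rho)$. For each $j\le m+1$ whose call returns a witness $y^j$, write $Q_j=V_\rho(y^j)$.

Call $j$ *exposed* if $Q_j$ is defined and no other defined $Q_k$ satisfies $Q_k\cap A\subseteq Q_j\cap A$. Distinct exposed indices give distinct minimal members of $\{Q_j\cap A\}_j$. Given $\rho$, the set $A$ is independent of the $Q_j$. By Lemma 1, the expected number of exposed indices is at most $2^t$. The indices are exchangeable, so
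$$\Pr[m+1\text{ is exposed}]\le\frac{2^t}{m+1}\le\gamma.$$

Suppose that $Q_{m+1}$ is defined and $m+1$ is not exposed. Then some clause of $\Phi$ is contained in $Q_{m+1}\subseteq V_\rho(z^{m+1})$, and so $\Phi(z^{m+1})=0$. Together with Definition 2, this gives
$$\Pr[\Phi(z^{m+1})=1,\ g(z^{m+1})=0]\le2\gamma.$$
Summing over the rounds proves the first part.

For the second part, each round has $T\subseteq A$ with probability at least $(p/2)^w$. So such a round exists except with probability $\exp(-R(p/2)^w)$. Suppose that no witness satisfies $T$. In that round, each witness $y$ violates a literal of $T$, and this literal lies in $V_\rho(y)\cap A$. Every clause of $\Phi$ thus contains a literal of $T$, and $T\le\Phi\le h$. ∎

## 6 Algorithms for finding clauses

For a restriction $\pi$, define
$$\phi(\pi)=\Pr_{x\sim\mathcal D}[g(x)=0\mid x\text{ satisfies }\pi].$$
Both of our finders start from $\sigma=\rho\setminus V_\rho(z)$, the literals of $\rho$ that $z$ satisfies, and extend it to a point $y$. This guarantees $V_\rho(y)\subseteq V_\rho(z)$.

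Whatever $z$ is, $\sigma$ fixes each coordinate independently with probability $p$. Given $\sigma$, the point $z$ is therefore distributed as $\mathcal D$ conditioned on $\sigma$. Hence, for every $\lambda>0$,
$$\Pr[g(z)=0,\ \phi(\sigma)<\lambda]=\mathbb E\big[\phi(\sigma)\mathbf 1[\phi(\sigma)<\lambda]\big]\le\lambda.\tag{1}$$
Throughout this section, $\lambda=\gamma/4$.

### 6.1 Smooth distributions using subcube conditional samples

**Proposition 1.** *Let $\mathcal D$ be $\alpha$-smooth, $c=1/(1+\alpha)$ and $p=c/4$. For every $g$, there is a $(t,\gamma)$-clause finder with $t=\lceil2\log_2(1/\lambda)\rceil$. It runs in time $\mathrm{poly}(n,1/\gamma)$, using subcube conditional samples and queries to $g$.*

> **Steer$(z,\rho)$**
>
> Set $\pi=\sigma$ and $\eta=1/(100n)$. For each coordinate $i$ that $\sigma$ leaves free, in increasing order:
>
> 1. For each $v\in\{\pm1\}$, compute an estimate $e_v$ of $\phi(\pi\cup\{x_i=v\})$, accurate to $\pm\eta\lambda^2$ except with probability $\lambda/(2n)$. Let $v^+$ maximize $e_v$, and put $v^-=-v^+$.
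> 2. If $\rho_i=v^-$ and $e_{v^-}\ge e_{v^+}/2$, set $y_i=v^-$. Otherwise set $y_i=v^+$. Add $x_i=y_i$ to $\pi$.
>
> Return the resulting point $y$ if $g(y)=0$ and $|V_\rho(y)|\le t$. Otherwise return $\bot$.

*Proof.* The running time follows from Hoeffding's inequality, and any returned point is a witness. It remains to bound the probability of $\bot$.

Condition on $z$ and $\sigma$, and suppose that $\phi(\sigma)\ge\lambda$. Independently for each free coordinate, $\rho_i=-z_i$ with probability $p/(1-p)\le c/3$, and $\rho_i=*$ otherwise.

Call a step a *conflict* if $y_i=-\rho_i$. The total number of conflicts is $|V_\rho(y)|$. We track the potential
$$\Psi=\frac{2^{\text{number of conflicts so far}}}{\phi(\pi)},$$
which starts at a value of at most $1/\lambda$. For the analysis, freeze $\Psi$ as soon as it reaches $\lambda^{-2}$ or an estimate is inaccurate.

Consider a step at which $\Psi$ is not frozen, and condition on the history and on the two accurate estimates. Since $\phi(\pi)>\lambda^2$, both estimates have error at most $\eta\phi(\pi)$. Write
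$$a=\frac{\phi(\pi\cup\{x_i=v^+\})}{\phi(\pi)},\qquad b=\frac{\phi(\pi\cup\{x_i=v^-\})}{\phi(\pi)},\qquad\Delta=a-b\ge-2\eta.$$
Let $u$ be the probability that $x_i=v^-$ given $\pi$. Then $a=1+u\Delta$, and $u\ge c$ by Fact 1. In particular, $a\ge1-2\eta$. The value $\rho_i$ has not yet been used, so the conditional probability $q$ that $\rho_i=v^-$ is at most $c/3$.

We bound the expected factor by which $\Psi$ changes.

*Case 1: $e_{v^-}\ge e_{v^+}/2$.* No conflict occurs, and the expected factor is $(1-q)/a+q/b$. If $\Delta<0$, this is at most $1/a\le1/(1-2\eta)$. If $\Delta\ge0$, we use $b\ge a/2-3\eta/2\ge1/3$ to get
$$\frac{1-q}{a}+\frac qb=\frac{1+q\Delta/b}{a}\le\frac{1+3q\Delta}{1+c\Delta}\le1.$$

*Case 2: $e_{v^-}<e_{v^+}/2$.* Now $\Delta\ge a/2-3\eta/2\ge1/3$. The algorithm chooses $v^+$, and a conflict occurs with probability $q$. The expected factor is
$$\frac{1+q}{a}\le\frac{1+c/3}{1+c/3}=1.$$

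The final value of $\Psi$ thus has expectation at most $(1-2\eta)^{-n}/\lambda\le2/\lambda$. By Markov's inequality, it is at least $\lambda^{-2}$ with probability at most $2\lambda$. Some estimate is inaccurate with probability at most $\lambda$.

If neither event occurs, the final $\phi(\pi)$ is positive, which means that $g(y)=0$. Moreover $2^{|V_\rho(y)|}<\lambda^{-2}$, so $y$ is returned. Adding (1), the total failure probability is at most $4\lambda=\gamma$. ∎

### 6.2 The uniform distribution using an approximate oracle

If $g$ only approximates the target, the greedy choices of Steer may lead straight to a point where $g$ is wrong. Our second finder prevents this by making its witness an almost uniform negative point of the subcube $\sigma$.

**Proposition 2.** *Let $\mathcal D$ be uniform, $p=1/3$ and $0<\kappa\le\lambda$. For every $g$, there is a $(t,\gamma)$-clause finder with $t=\lceil256\ln(1/\lambda)\rceil$ that runs in time $\mathrm{poly}(n,1/\kappa)$, using queries to $g$. For every set $E\subseteq g^{-1}(0)$, uniform $z$ and independent $\rho\sim\mathcal R_p$,*
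$$\Pr[\text{the output is a witness in }E]\le\kappa+\frac4\lambda\cdot\frac{|E|}{2^n}.\tag{2}$$

Let $\mu_i(\pi)=\mathbb E[x_i\mid x\text{ satisfies }\pi,\ g(x)=0]$, with $\mu_i(\pi)=0$ if $\phi(\pi)=0$. Put $\tau=\lambda\kappa/16$ and $\eta=\kappa/(4n)$. Rejection sampling with $\mathrm{poly}(n,1/\kappa)$ queries gives an estimate $\tilde\mu\in[-1,1]$ of $\mu_i(\pi)$. Whenever $\phi(\pi)\ge\tau$, it is accurate to $\pm\eta$ except with probability $\eta$.

> **RandomSteer$(z,\rho)$**
>
> 1. Set $\pi=\sigma$. For each coordinate $i$ that $\sigma$ leaves free, in increasing order, compute $\tilde\mu$, choose $y_i\in\{\pm1\}$ as follows, and add $x_i=y_i$ to $\pi$.
>    - If $|\tilde\mu|>1/2$, draw $y_i$ with mean $\tilde\mu$.
>    - If $|\tilde\mu|\le1/2$ and $\rho_i\ne*$, set $y_i=\rho_i$.
>    - If $|\tilde\mu|\le1/2$ and $\rho_i=*$, draw $y_i$ with mean $2\tilde\mu$.
> 2. Estimate $\phi(\sigma)$ to within $\pm\lambda/4$, with failure probability at most $\kappa$.
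> 3. Return $y$ if this estimate is at least $\lambda/2$, $g(y)=0$ and $|V_\rho(y)|\le t$. Otherwise return $\bot$.

**Lemma 3 (The output is almost uniform).** *Condition only on $\sigma$, and suppose that $\phi(\sigma)\ge\lambda/4$. Let $y^\star$ be uniform over the negative points that satisfy $\sigma$. There is a coupling under which, with probability at least $1-\kappa$, we have $y=y^\star$ and all estimates in Step 1 are accurate.*

*Proof.* Given $\sigma$, the remaining coordinates of $\rho$ are independent and equal $1,-1,*$ with probabilities $1/4,1/4,1/2$. Given the history and $\tilde\mu$, the bit $y_i$ therefore has mean exactly $\tilde\mu$.

Generate $y^\star$ in the same order, using the true means. Suppose that the two points agree so far and that $\phi(\pi)\ge\tau$. The next estimate is inaccurate with probability at most $\eta$. If it is accurate, we can couple the next bits so that they differ with probability at most $\eta/2$.

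The minimal prefixes with $\phi(\pi)<\tau$ define disjoint subcubes of $\sigma$. So $y^\star$ passes through one of them with probability at most $\tau/\phi(\sigma)\le\kappa/4$. The total failure probability is at most $3n\eta/2+\kappa/4\le\kappa$. ∎

For $x$ satisfying $\sigma$, reveal its free coordinates in increasing order. Let $N(x)$ count the steps at which $|\mu_i(\pi)|\ge1/4$, where $i$ is the coordinate being revealed and $\pi$ consists of $\sigma$ and the earlier coordinates.

**Lemma 4 (Few steps are biased).** *For $x$ uniform over the subcube $\sigma$,*
$$\Pr[g(x)=0,\ N(x)>t]\le e^{-t/128}.$$

*Proof.* By Bayes' rule, revealing $x_i$ multiplies $\phi(\pi)$ by $1+\mu x_i$, where $\mu=\mu_i(\pi)$. We have
$$\left(\frac{\sqrt{1+\mu}+\sqrt{1-\mu}}2\right)^2=\frac{1+\sqrt{1-\mu^2}}2\le e^{-\mu^2/4}.$$
Hence $\sqrt{\phi(\pi)}\cdot\exp(\frac18\sum\mu^2)$, with the sum taken over the steps so far, is a nonnegative supermartingale that starts at a value of at most $1$. If $g(x)=0$ and $N(x)>t$, it ends above $e^{t/128}$. Markov's inequality completes the proof. ∎

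*Proof of Proposition 2.* Condition on a $\sigma$ with $\phi(\sigma)\ge\lambda$. The estimate in Step 2 and the coupling of Lemma 3 each fail with probability at most $\kappa$. By Lemma 4,
$$\Pr[N(y^\star)>t]\le e^{-t/128}/\lambda\le\lambda.$$
Suppose that none of these three events occurs. Then $g(y)=0$. A literal of $\rho$ can be violated only at a step with $|\tilde\mu|>1/2$, and such a step has $|\mu_i(\pi)|\ge1/4$. Thus $|V_\rho(y)|\le N(y)\le t$, and $y$ is returned. Adding (1), the failure probability in Definition 2 is at most $2\lambda+2\kappa\le\gamma$.

We now prove (2). If $\phi(\sigma)<\lambda/4$, a witness is returned with probability at most $\kappa$. Otherwise, Lemma 3 gives
$$\Pr[y\in E\mid\sigma]\le\kappa+\frac4\lambda\Pr_x[x\in E\mid x\text{ satisfies }\sigma].$$
A uniform point of the random subcube $\sigma$ is uniform on the cube, so averaging over $\sigma$ gives (2). ∎

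## 7 Learning with depth-three hypotheses: Proofs of Theorems 1 and 2

The general form of our result makes no assumption about the target.

**Theorem 4.** *Let $\mathcal D$ be $\alpha$-smooth, let $f$ be any function, and let $T_1,\dots,T_s$ be implicants of $f$ of width at most $w$. Put $\Lambda=(2\alpha)^w\log_2(2s)/\varepsilon$. Given $\alpha,w,s,\varepsilon$, queries to $f$ and subcube conditional samples from $\mathcal D$, an algorithm running in time $\mathrm{poly}(n,\Lambda)$ outputs an OR of unate CNFs $h$, of size $\mathrm{poly}(\Lambda)$ and clause width $O(\log\Lambda)$. With probability at least $0.9$,*
$$T_1\vee\dots\vee T_s\le h\ \text{ everywhere},\qquad\Pr_{x\sim\mathcal D}[h(x)=1,\ f(x)=0]\le\varepsilon.$$

*Proof.* Run BuildFormula with $g=f$, the finder of Proposition 1, and
$$R=\big\lceil(2/p)^w\ln(100s)\big\rceil,\qquad\gamma=\frac{\varepsilon}{200R}.\tag{3}$$
Since $2/p=8(1+\alpha)\le(2\alpha)^4$, each of $R$, $1/\gamma$, $2^t$ and $m$ is $\mathrm{poly}(\Lambda)$. The formula has at most $Rm$ clauses, each of width at most $t$.

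Witnesses are negative points, so none of them satisfies an implicant. By the second part of Lemma 2 and a union bound, every $T_j\le h$ except with probability $0.01$. By the first part and Markov's inequality, the false positive rate exceeds $\varepsilon$ with probability at most $0.01$. ∎

Taking $s=(2n+1)^w$ covers all implicants of width at most $w$. This gives the one-sided guarantee stated in Section 2.1.

*Proof of Theorem 1.* Let $w=\lceil(1+\alpha)\ln(2s/\varepsilon)\rceil$. By Fact 1, the terms of $f$ of width greater than $w$ have total probability at most $\varepsilon/2$. Apply Theorem 4 to the remaining terms, with error $\varepsilon/2$. Then $\Lambda=(s/\varepsilon)^{O(\alpha\log(2\alpha))}$, which is polynomial for constant $\alpha$. ∎

*Proof of Theorem 2.* Let $w=\lceil\log_2(4s/\varepsilon)\rceil$, and let $f_0$ be the OR of the terms of $f$ of width at most $w$. Run BuildFormula on $g$ with the finder of Proposition 2. Use the parameters (3) with $\varepsilon/4$ in place of $\varepsilon$, and set $\kappa=1/(100Rm)$, which is at most $\lambda$.

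Both $1/\lambda$ and $1/\kappa$ are $\mathrm{poly}(s/\varepsilon)$. For a large enough constant $C$, the distance $\beta$ between $f$ and $g$ therefore satisfies $\beta\le\lambda\kappa/4\le\varepsilon/4$.

Apply (2) to $E=\{x:f_0(x)=1,\ g(x)=0\}$, which has density at most $\beta$. Each of the $Rm$ calls returns a witness in $E$ with probability at most $2\kappa$. So with probability at least $0.98$, no witness satisfies $f_0$.

Using Lemma 2 as before, with probability at least $0.96$ we have both $f_0\le h$ and $\Pr[h=1,\ g=0]\le\varepsilon/4$. In that case,
$$\Pr[h\ne f]\le\Pr[f\ne f_0]+\frac\varepsilon4+\beta\le\varepsilon.\qquad∎$$

## 8 Learning with local queries: Proof of Theorem 3

By Fact 3 and Theorem 2, what remains is to locate the heavy low-degree Fourier coefficients of $F=2f-1$.

**Proposition 3.** *Let $F:\{\pm1\}^n\to\{\pm1\}$ satisfy $\sum_{|S|>K}\widehat F(S)^2\le\theta/4$, where $K\ge1$. For $L\ge4$, put $k=\ln(2/\theta)/\ln(L/2)$. With probability at least $0.99$, one can find a list containing every $U$ with $|U|\le d$ and $\widehat F(U)^2\ge\theta$. This takes time $\mathrm{poly}(n,d,L,K^k/\theta)$ and uses $(d+2L\ln(2/\theta)+1)$-local queries.*

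For disjoint $I,J\subseteq[n]$, the *bucket* $(I,J)$ consists of the sets that contain $I$ and avoid $J$. Its weight is
$$\omega(I,J)=\sum_{S\supseteq I,\ S\cap J=\emptyset}\widehat F(S)^2=\mathbb E\big[F(x)F(x^{\oplus B})(-1)^{|B\cap I|}\big].$$
Here $x$ is uniform, $B$ is a uniformly random subset of $I\cup J$, and $x^{\oplus B}$ is $x$ with the coordinates in $B$ flipped. The second equality holds because $\mathbb E_B[(-1)^{|B\cap S|+|B\cap I|}]$ is $1$ if $S$ is in the bucket and $0$ otherwise.

So $(|I|+|J|)$-local queries give an estimate $\tilde\omega(I,J)$ that is accurate to $\pm\theta/(10L)$ with high probability.

> **Search$(I,J)$**, first called on $(\emptyset,\emptyset)$
>
> 1. Add $I$ to the list.
> 2. If some $i\notin I\cup J$ has $\tilde\omega(I\cup\{i\},J)\ge\tilde\omega(I,J)/L$, pick one such $i$. Make a *binary split*, with children $(I\cup\{i\},J)$ and $(I,J\cup\{i\})$.
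> 3. Otherwise make a *wide split*, with children $(I\cup\{i\},J)$ for all $i\notin I\cup J$.
> 4. Recurse on each child $(I',J')$ with $|I'|\le d$ and $\tilde\omega(I',J')\ge3\theta/4$.

*Proof of Proposition 3.* Suppose first that all estimates are accurate. Every visited bucket then has weight at least $\theta/2$.

Let $U$ be a set that we must find. If $U$ is in a visited bucket $(I,J)$ and $U\ne I$, then some child contains $U$, and that child is visited. The recursion is finite, so $U$ is eventually listed.

At a visited bucket of weight $\omega$, the estimation error is at most $\omega/(5L)$. This has two consequences.

- At a binary split, $\omega(I\cup\{i\},J)\ge\omega/(2L)$. Adding an element to $J$ thus multiplies the weight by at most $1-1/(2L)$. Visited buckets therefore have $|J|\le2L\ln(2/\theta)$, which gives the claimed locality and bounds the depth of the recursion.
- At a wide split, every child has weight at most $2\omega/L$. The path to a visited bucket therefore contains at most $k$ wide splits.

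Now fix a set $S$ with $|S|\le K$. It belongs to at most one child of a binary split and to at most $K$ children of a wide split. Hence it belongs to at most $K^k$ visited buckets at each depth.

Each visited bucket receives weight at least $\theta/4$ from such sets, whose total weight is at most $1$ by Parseval's identity. So at most $4K^k/\theta$ buckets are visited at each depth. Each of them requires $O(n)$ estimates.

We abort if these bounds are exceeded. Hoeffding's inequality and a union bound then make all estimates accurate with probability at least $0.99$ within the stated time. ∎

*Proof of Theorem 3.* Let $\beta=(\varepsilon/s)^C$, with $C$ as in Theorem 2, and let $\ell=\log(s/\beta)$. Apply Proposition 3 with
$$\theta=(\beta/s)^{2C_0},\qquad d=C_0\ell,\qquad L=4\ell^\delta.$$
By Fact 2 we may take $K=O(\ell^2)$. The locality is $O(\ell^{1+\delta})$, and
$$k\ln K=\frac{O(\ell\log\ell)}{\ln2+\delta\ln\ell}=O(\ell/\delta).$$
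Since $\ell=O(\log(s/\varepsilon))$, the search takes time $\mathrm{poly}(n)\cdot(s/\varepsilon)^{O(1/\delta)}$.

Estimate each listed coefficient to within $\pm\sqrt\theta$ from random examples. Every unlisted coefficient of degree at most $d$ has magnitude below $\sqrt\theta$. Fact 3 therefore yields a circuit $g$ that is $\beta$-close to $f$. Applying Theorem 2 to $g$ produces the depth-three hypothesis with no further queries to $f$. The failure probabilities of these steps sum to less than $1/3$. ∎
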